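# Agnostic Learning of Conditional Averages: A Trichotomy and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2026) showed that two parameters, $\alpha_1$ and $\alpha_2$, characterize when averages over graph neighborhoods are learnable from realizable data. We determine how far this extends to arbitrary labels. Let $\mathrm{opt}$ be the loss of the best concept. A loss guarantee that vanishes with $\mathrm{opt}$ exists if and only if $\alpha_1$, $\alpha_2$ and a third parameter $\alpha_3$ are finite. The best general guarantee is then of order $(\alpha_3^2\,\mathrm{opt})^{1/3}$, and the cube root is necessary already for two concepts. On undirected graphs, a fourth parameter decides whether a constant multiple of $\mathrm{opt}$ is achievable. If it is finite, the optimal worst-case factor is $(1/2+o(1))\alpha_3^2$. Otherwise, no guarantee of order below $\mathrm{opt}^{2/3}$ is possible.

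**Keywords:** agnostic learning, PAC learning, graphs, lower bounds

## 1 Introduction

We study the problem of learning conditional averages when the labels need not come from the concept class. In the model of Bressan et al. (2026), a directed graph $G$ on a domain $\mathcal X$ assigns a neighborhood $N[x]\ni x$ to each point, and a class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ is known. We let the examples come from an arbitrary distribution $P$ on $\mathcal X\times\{0,1\}$, with marginal $D$. The target, and the prediction associated with a concept $c$, are
$$\bar y(x)=\mathbb E\big[y'\mid x'\in N[x]\big],\qquad \bar c(x)=\mathbb E\big[c(x')\mid x'\in N[x]\big],$$
where $(x',y')\sim P$. The loss of a predictor $h:\mathcal X\to[0,1]$ and the benchmark are
$$L(h)=\mathbb E_{x\sim D}\big(h(x)-\bar y(x)\big)^2,\qquad \mathrm{opt}=\inf_{c\in\mathcal C}L(\bar c).$$
Bressan et al. treat the realizable case, where $y=c(x)$ for some $c\in\mathcal C$. They prove that learning is possible exactly when two independence parameters $\alpha_1,\alpha_2$ are finite. We ask what remains of this theorem when $\mathrm{opt}$ is small but positive.

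In binary classification nothing is lost, since realizable and agnostic learnability coincide. One explanation is that a realizable learner supplies a short list of candidates, which can be compared on fresh data. For conditional averages this comparison can be impossible. A point of negligible mass may dominate many neighborhoods, and a sample may contain no two adjacent points. Choosing between two known concepts is already a nontrivial problem.

### 1.1 Main results

We introduce two parameters. The first, $\alpha_3$, is the size of the largest induced star whose center is labeled differently by two concepts. For every directed graph, a guarantee that vanishes with $\mathrm{opt}$ exists if and only if $\alpha_1+\alpha_2+\alpha_3<\infty$. In that case, the sample size used by Bressan et al. suffices for
$$L(h)\le O\big((\alpha_3^2\,\mathrm{opt})^{1/3}\big)+\varepsilon. \tag{1}$$
Our main lower bound shows that (1) is tight in both $\alpha_3$ and $\mathrm{opt}$, however large the sample. It uses an undirected graph and two concepts, with $\alpha_1=\alpha_2=1$. In particular, a constant-factor guarantee need not exist.

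The second parameter, $\alpha_4$, measures stars of depth two. For undirected graphs it completes a trichotomy.

| Parameters | Guarantee, up to an additive $\varepsilon$ | Tightness |
|---|---|---|
| $\alpha_1,\dots,\alpha_4$ finite | $\big(1+(\alpha_3+1)^2/2\big)\,\mathrm{opt}$ | the factor $\big(1+(\alpha_3-1)^2\big)/2$ can be necessary |
| only $\alpha_4$ infinite | order between $\mathrm{opt}^{2/3}$ and $\mathrm{opt}^{1/3}$ | both exponents occur |
| one of $\alpha_1,\alpha_2,\alpha_3$ infinite | does not vanish with $\mathrm{opt}$ | if $\alpha_3=\infty$, the constant predictor $1/2$ is optimal |

Along the way we show that empirical risk minimization (ERM) can replace the one-inclusion graph in the realizable algorithm, with sample complexity governed by $\alpha_1$ rather than the VC dimension. This answers a question from Appendix C of Bressan et al.

### 1.2 Further related work

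We know of no earlier agnostic result in this model. Our learner for (1) follows the design of Bressan et al., which combines local means, a one-inclusion predictor and median amplification. The agnostic one-inclusion predictor is due to Long (1999).

Hopkins et al. (2024) derive agnostic from realizable learnability in many models. Our constant-factor learner borrows their idea of listing all labelings of an unlabeled sample. They also give separations for infinite label spaces, and Ben-David et al. (2023) give one for distribution learning. Optimal approximation factors for density estimation are studied by Bousquet et al. (2019). Like theirs, our lower bounds use the standard birthday argument.

Packing conditions similar to $\alpha_3<\infty$ are a classical way to bound averaging operators from above (Stone, 1977; Aldaz, 2017). We use such a condition to bound them from below on nonnegative functions.

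## 2 Learning average labels agnostically

The domain $\mathcal X$ is countable throughout, which avoids questions of measurability. The set $N[x]$ consists of $x$ and its out-neighbors. A graph is *undirected* if its edge relation is symmetric. A set is *independent* if it spans no edge in either direction. We write $\alpha(A)$ for the independence number of the subgraph induced by $A$, and $\|u\|_A^2=\sum_{x\in A}D(x)u(x)^2$. We assume $|\mathcal C|\ge2$.

Let $X_c$ be the set of $x$ such that $c$ is not constant on $N[x]$. The parameter $\alpha_1$ is the largest size of an independent set shattered by $\mathcal C$, and $\alpha_2=\sup_{c\in\mathcal C}\alpha(X_c)$. Bressan et al. (2026) prove that a realizable learner exists if and only if $\alpha_1+\alpha_2<\infty$.

**Definition 1 ($\varphi$-learner).** Let $\varphi:[0,1]\to[0,\infty)$ be nondecreasing. A *$\varphi$-learner* for $(G,\mathcal C)$ is a rule that, given $\varepsilon,\delta\in(0,1/2]$ and $m(\varepsilon,\delta)$ i.i.d. examples from any $P$, returns $h$ such that $L(h)\le\varphi(\mathrm{opt})+\varepsilon$ with probability at least $1-\delta$. The learner is *robust* if $\varphi(\eta)\to0$ as $\eta\to0$. It has *factor $K$* if $\varphi(\eta)=K\eta$.

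The learner knows $G$ and $\mathcal C$, and may be randomized and improper. Let $\Delta$ be the set of vertices on which some two concepts disagree.

**Definition 2 (Parameters $\alpha_3$ and $\alpha_4$).**

- **Largest star.** Let $\alpha_3$ be the supremum of $|I|$ over independent sets $I$ for which some $z\in\Delta$ lies in $N[x]$ for every $x\in I$.
- **Largest two-step star.** Let $\alpha_4$ be the supremum of $|I|$ over independent sets $I$ for which there are $c,c'\in\mathcal C$ and $w\in\mathcal X$ with the following property. Every $x\in I$ has some $z_x\in N[x]$ such that $w\in N[z_x]$, $c(z_x)\ne c'(z_x)$ and $c(z_x)\ne c(w)$.

Note that $\alpha_1,\alpha_3\ge1$. Our two characterizations are as follows.

**Theorem 3.** *For every directed graph $G$, a robust learner for $(G,\mathcal C)$ exists if and only if $\alpha_1+\alpha_2+\alpha_3<\infty$.*

**Theorem 4.** *Let $G$ be undirected.*

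1. *If $\alpha_1+\alpha_2+\alpha_3+\alpha_4<\infty$, there is a learner with factor $1+(\alpha_3+1)^2/2$.*
2. *If $\alpha_1+\alpha_2+\alpha_3<\infty$ and $\alpha_4=\infty$, there is a $\varphi$-learner with $\varphi(\eta)=O((\alpha_3^2\eta)^{1/3})$, and every $\varphi$-learner has $\varphi(\eta)=\Omega(\eta^{2/3})$.*
3. *Otherwise, there is no robust learner.*

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 Examples and special cases

**Stars.** An infinite star with the two constant concepts has $\alpha_1=1$, $\alpha_2=0$ and $\alpha_3=\infty$. One example suffices in the realizable case, yet there is no robust learner.

**Geometric graphs.** Let $\mathcal X\subseteq\mathbb R^d$, and join points at distance at most one. Comparing volumes gives $\alpha_3\le3^d$ and $\alpha_4\le5^d$. Hence realizable learnability implies a constant-factor guarantee.

**Hamming graphs.** Let $H_k$ be the graph on $\mathbb N^k$ joining points that differ in exactly one coordinate. With the two constant concepts, it has $\alpha_1=1$, $\alpha_2=\alpha_4=0$ and $\alpha_3=k$.

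**Hairy cliques.** Let $G_s$ be the undirected graph formed by an infinite clique $\{w,z_1,z_2,\dots\}$ with $s$ leaves attached to each $z_i$. Consider two concepts $c_0,c_1$, where $c_b$ equals $b$ on every vertex other than $w$. Call the pair *neutral* if $c_0(w)=c_1(w)$, and *reversed* if $c_b(w)=1-b$ for both $b$. In either case $\alpha_1=\alpha_2=1$, $\alpha_3=s+1$ and $\alpha_4=\infty$.

The last two families show that our bounds are tight.

**Theorem 5.** *Let $k\ge2$.*

1. *For $G_{k-1}$ with the reversed pair, every $\varphi$-learner has $\varphi(\eta)=\Omega(\min\{1,(k^2\eta)^{1/3}\})$.*
2. *For $G_1$ with a neutral pair, the optimal $\varphi$ is $\Theta(\eta^{2/3})$.*
3. *For $H_k$ with the two constant concepts, no learner has factor below $(1+(k-1)^2)/2$.*

## 4 Main results

### 4.1 Upper bounds

In this subsection $k=\alpha_3$. The *local mean* at $x$ is the average label of the training examples in $N[x]$, provided there is one. An entry $x_i$ of a sequence of points is a *sink* if $x_j\notin N[x_i]$ for all $j\ne i$. The sinks are distinct points and form an independent set.

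Let $U=\{x:N[x]\subseteq\Delta\}$. For each finite $I\subseteq\mathcal X$, fix an orientation of the cube $\{0,1\}^I$ by applying Lemma 9 below to $\mathcal C|_I$.

> **Algorithm 1.** Input: examples $(x_i,y_i)_{i\le m}$ and a test point $x$.
>
> 1. If some $x_i$ lies in $N[x]$, return the local mean.
> 2. Otherwise, if $x\notin U$, pick $z\in N[x]\setminus\Delta$ and return the label that all concepts give to $z$.
> 3. Otherwise, let $I$ be the set of sinks of $(x_1,\dots,x_m,x)$ that lie in $U$. The observed labels on $I\setminus\{x\}$ determine an edge of $\{0,1\}^I$. Return the $x$-coordinate of its head.

**Theorem 6.** *If $\alpha_1+\alpha_2+\alpha_3<\infty$, there is a $\varphi$-learner with $\varphi(\eta)=O((k^2\eta)^{1/3})$ and*
$$m(\varepsilon,\delta)=O\Big(\frac{\alpha_1+\alpha_2\log(1/\varepsilon)}{\varepsilon}\,\log\frac1\delta\Big).$$

We need weighted forms of the inequalities of Caro (1979) and Wei (1981), and of Motzkin and Straus (1965). Let $u$ be positive weights on a finite set $W$. Let $\Gamma(x)$ consist of $x$ and its in- and out-neighbors in $W$. Then
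$$\sum_{x\in W}\frac{u(x)}{u(\Gamma(x))}\le\alpha(W),\qquad u(W)^2\le2\alpha(W)\sum_{x\in W}u(x)\,u(N[x]\cap W). \tag{2}$$
For the first inequality, give each $x$ an independent exponential clock of rate $u(x)$. The vertices $x$ that ring first in $\Gamma(x)$ form an independent set, whose expected size is the left-hand side. The second follows from the first by Cauchy–Schwarz, because $\sum_xu(x)u(\Gamma(x))\le2\sum_xu(x)u(N[x]\cap W)$.

The proof of Theorem 6 uses three lemmas. The first is essentially from Bressan et al., and is proved in Appendix A. Put
$$\rho(\alpha,m)=\int_0^1\min\Big\{1,\frac{2\alpha}{mt}\Big\}\,dt.$$
A sample size $m=O(\alpha\log(1/\varepsilon)/\varepsilon)$ makes this at most $\varepsilon$.

**Lemma 7.** *Let $g:\mathcal X\to[0,1]$ equal the local mean of $m$ examples wherever that mean is defined. For every fixed $B\subseteq\mathcal X$, we have $\mathbb E\|g-\bar y\|_B^2\le\rho(\alpha(B),m)$.*

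The second lemma limits how far averaging can dilute wrong labels. It is the source of the cube root. For $a,t\ge0$ define
$$\Phi(a,t)=\frac{a^3}{d(a,t)^2},\qquad d(a,t)=\begin{cases}a+kt&\text{if $G$ is undirected,}\\ 2k(a+t)&\text{otherwise,}\end{cases}$$
with $\Phi(0,0)=0$. The function $\Phi$ is Lipschitz, with partial derivatives bounded in absolute value by $3$ and $2k$. In both cases $\Phi(a,t)\ge a^3/(4k^2(a+t)^2)$.

**Lemma 8.** *Let $V\subseteq\Delta$, and let $0\le\mu\le D$ be a measure such that $N[x]\subseteq V$ whenever $\mu(x)>0$. Put $a=\mu(\mathcal X)$ and $q(x)=\mu(N[x])/D(N[x])$. Then*
$$\sum_x\mu(x)q(x)^2\ \ge\ \Phi\big(a,D(V)-a\big).$$

**Proof.** Restricting $\mu$ to a finite set only decreases the left-hand side, and $\Phi$ is continuous. So assume that $\mu$ has finite nonempty support, and let sums over $x,x'$ range over it. For $z\in V$, the set $W_z=\{x:\mu(x)>0,\ z\in N[x]\}$ satisfies $\alpha(W_z)\le k$.

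Suppose $G$ is undirected. The first inequality in (2) gives $\sum_{x\in W_z}\mu(x)/\mu(N[x])\le k$. Multiplying by $D(z)-\mu(z)$ and summing over $z\in V$, we get
$$\sum_x\mu(x)\Big(\frac1{q(x)}-1\Big)\le k\big(D(V)-a\big).$$
Hölder's inequality gives $a^3\le(\sum_x\mu q^2)(\sum_x\mu/q)^2$, and the claim follows.

For general $G$, let $u(x)=\mu(x)/D(N[x])$. Then $\sum_{z\in V}D(z)u(W_z)=a$. By the second inequality in (2),
$$\sum_{z\in V}D(z)u(W_z)^2\le2k\sum_xu(x)\sum_{x'\in N[x]}u(x')D(N[x'])=2k\sum_x\mu(x)q(x).$$
Two applications of Cauchy–Schwarz yield
$$a^2\le2kD(V)\sum_x\mu q\le2kD(V)\Big(a\sum_x\mu q^2\Big)^{1/2}.\qquad\blacksquare$$

The third lemma is due to Long (1999), up to the constant. Appendix B contains a short proof.

**Lemma 9.** *Let $\emptyset\ne H\subseteq\{0,1\}^I$ have VC dimension at most $d$. The edges of the cube $\{0,1\}^I$ can be oriented so that each $v$ has out-degree at most $36(d+\operatorname{dist}(v,H)+1)$, where $\operatorname{dist}$ is Hamming distance.*

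**Proof of Theorem 6.** Fix $c\in\mathcal C$, and let $\eta=L(\bar c)$. Let $h$ be the predictor of Algorithm 1. By Lemma 7, its expected loss on $X_c$ is at most $\rho(\alpha_2,m)$.

*Loss outside $X_c$.* For $x\notin X_c$ we have $\bar c(x)=c(x)$. Set
$$p(x)=|\bar y(x)-c(x)|=\Pr\big(y'\ne c(x')\mid x'\in N[x]\big).$$
If step 1 applies, the local mean is unbiased and has variance at most $p(x)$. Otherwise $h(x)$ is binary, and its loss is at most $p(x)+\mathbb 1\{h(x)\ne c(x)\}$. Step 2 always returns $c(x)$. Since $\sum_{x\notin X_c}D(x)p(x)\le\sqrt\eta$, we obtain
$$\mathbb EL(h)\le\rho(\alpha_2,m)+\sqrt\eta+\Pr\big(\text{step 3 applies and }h(x)\ne c(x)\big). \tag{3}$$

*Mass of wrong labels.* Let $\mu(x)=P(x,1-c(x))$ on $U\setminus X_c$, and $\mu=0$ elsewhere. Apply Lemma 8 with $V=\Delta$. We have $q\le p$ on the support of $\mu$, so $\sum_x\mu q^2\le\eta$. Therefore $a=\mu(\mathcal X)\le(4k^2\eta)^{1/3}$.

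*Mistakes in step 3.* Draw $m+1$ labeled examples, and let $I$ be their set of sinks in $U$. Let $T$ count the points of $I$ whose label differs from $c$. As $I$ is independent, it has at most $\alpha_2$ points in $X_c$. Hence $\mathbb ET\le\alpha_2+(m+1)a$.

Leave out each point of $I$ in turn. Step 3 mispredicts its observed label exactly when the corresponding edge points away from the observed label vector. The class $\mathcal C|_I$ has VC dimension at most $\alpha_1$, so this happens at most $36(\alpha_1+T+1)$ times. The predictions thus differ from $c$ at most $36(\alpha_1+1)+37T$ times. By exchangeability, the probability in (3) is at most
$$\frac{36(\alpha_1+1)+37\alpha_2}{m+1}+37a.$$
We take the infimum over $c$. For $m=O((\alpha_1+\alpha_2\log(1/\varepsilon))/\varepsilon)$, this gives
$$\mathbb EL(h)\le\lambda:=60(k^2\,\mathrm{opt})^{1/3}+\varepsilon/32.$$

*Confidence.* Run the algorithm on an odd number $R=O(\log(1/\delta))$ of independent samples. By the Markov and Hoeffding inequalities, with probability $1-\delta$ at least $3R/4$ runs have loss at most $8\lambda$. At each $x$, at least $R/4$ of these runs are at least as far from $\bar y(x)$ as the median of all runs. The pointwise median therefore has loss at most $32\lambda$. $\blacksquare$

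We turn to constant factors.

**Theorem 10.** *If $\alpha_1+\alpha_2+\alpha_3+\alpha_4<\infty$, there is a learner with factor $1+\kappa$. Here $\kappa=(k+1)^2/2$ if $G$ is undirected, and $\kappa=8k^2$ otherwise.*

The proof needs a realizable learner built from concepts of the class. The following one is analyzed in Appendix C.

**Proposition 11.** *Let $n$ examples be labeled by $c\in\mathcal C$, and let $f\in\mathcal C$ be any concept consistent with them. Predict the local mean where it is defined, and $f(x)$ elsewhere. The expected loss is at most $\varepsilon$ for*
$$n=O\Big(\frac{\alpha_1\log^2(1/\varepsilon)+\alpha_2\log(1/\varepsilon)}{\varepsilon}\Big).$$

**Proof of Theorem 10.** We use three independent samples $S_1,S_2,S_3$ to reduce the problem to finitely many problems with two constant concepts. Fix $c\in\mathcal C$ for the analysis.

*Cells.* Let $n=|S_1|$, and ignore the labels in $S_1$. Choose $\Lambda\subseteq\mathcal C$ with one concept for each pattern that $\mathcal C$ realizes on $S_1$, so $|\Lambda|\le2^n$. Call $z$ *pure* if every concept of $\Lambda$ is constant on $\{z\}\cup(N[z]\cap S_1)$. Partition the set $\Pi$ of pure vertices into *cells* according to the vector $(f(z))_{f\in\Lambda}$. A cell is *mixed* if its vector is not constant. Mixed cells lie in $\Delta$.

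Let $f^*\in\Lambda$ agree with $c$ on $S_1$. On $\Pi$, it coincides with the predictor of Proposition 11 run on $S_1$ with labels $c$. Hence $\mathbb E\|f^*-\bar c\|_\Pi\to0$ as $n\to\infty$, uniformly in $P$ and $c$. Moreover,
$$\|f^*-\bar y\|_\Pi^2\le L(\bar c)+2\|f^*-\bar c\|_\Pi. \tag{4}$$

*The exceptional set.* Let $B$ be the set of $x$ satisfying at least one of these conditions:

- $x\in X_f$ for some $f\in\Lambda$;
- $N[x]$ contains an impure vertex on which two concepts of $\Lambda$ disagree.

A vertex of the second kind satisfies the condition defining $\alpha_4$ for some two concepts of $\Lambda$ and some $w\in S_1$. Therefore
$$\alpha(B)\le2^n\alpha_2+4^nn\,\alpha_4.$$
On $B$ we predict the local mean $g$ of $S_2$, taken to be $0$ where undefined. By Lemma 7, for fixed $n$ we have $\mathbb E\|g-\bar y\|_B\to0$ uniformly as $|S_2|\to\infty$.

Every $x\notin B$ is pure. If its cell is not mixed, we predict the common label, which is $f^*(x)$. If its cell $V$ is mixed, then all vertices of $N[x]$ are pure and have the same vector as $x$. That is, $N[x]\subseteq V$.

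*A mixed cell.* Fix a mixed cell $V$. For $b\in\{0,1\}$ define
$$a_b=P(x\in V\setminus B,\ y\ne b),\qquad \gamma=a_0+a_1,\qquad\beta=D(V\cap B),$$
$$e_b=\|g-b\|_{V\cap B}^2,\qquad \ell_b=e_b+\Phi(a_b,a_{1-b}+\beta).$$
Apply Lemma 8 to $\mu(x)=P(x,1-b)$ on $V\setminus B$, for which $q(x)\le|\bar y(x)-b|$. The second term of $\ell_b$ is then at most $\|b-\bar y\|_{V\setminus B}^2$, so
$$\ell_b\le\|b-\bar y\|_V^2+2\sum_{x\in V\cap B}D(x)|g(x)-\bar y(x)|. \tag{5}$$

We claim that $\ell_0$ and $\ell_1$ cannot both be small:
$$\big(\sqrt{\ell_0}+\sqrt{\ell_1}\big)^2\ge\gamma/\kappa. \tag{6}$$
Assume $\gamma>0$, and let $d_b=d(a_b,a_{1-b}+\beta)$. Then $d_0+d_1=\sigma\gamma+\sigma'\beta$, where $(\sigma,\sigma')$ is $(k+1,2k)$ in the undirected case and $(4k,4k)$ otherwise. The pairs $(a_0,a_1)$ and $(1/d_0,1/d_1)$ are similarly ordered. Chebyshev's sum inequality and convexity give
$$\sum_b\frac{a_b^{3/2}}{d_b}\ge\frac12\sum_ba_b^{3/2}\sum_b\frac1{d_b}\ge\frac{\sqrt2\,\gamma^{3/2}}{\sigma\gamma+\sigma'\beta}.$$
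Also $\sqrt{e_0}+\sqrt{e_1}\ge\sqrt\beta$ by the triangle inequality. The triangle inequality in $\mathbb R^2$ now gives
$$\big(\sqrt{\ell_0}+\sqrt{\ell_1}\big)^2\ge\beta+\frac{2\gamma^3}{(\sigma\gamma+\sigma'\beta)^2}.$$
The derivative of the right-hand side in $\beta$ is at least $1-4\sigma'/\sigma^3\ge0$. Its value at $\beta=0$ is $2\gamma/\sigma^2=\gamma/\kappa$. This proves (6).

Given $S_1$ and $S_2$, the numbers $a_b,\beta,e_b$ are expectations of known $[0,1]$-valued functions. Replace them by their averages over $S_3$ to obtain $\hat\gamma$ and $\hat\ell_b$. The proof of (6) holds for any distribution, including the empirical one. On $V\setminus B$ we predict
$$\theta=\frac{\hat\ell_0^{1/2}}{\hat\ell_0^{1/2}+\hat\ell_1^{1/2}},$$
or $\theta=0$ if the denominator vanishes. By (6), $\hat\gamma(\theta-b)^2\le\kappa\hat\ell_b$ for both $b$.

Since $b$ is an endpoint of $[0,1]$, we have $(\theta-\bar y)^2\le(\theta-b)^2+(b-\bar y)^2$. Thus, for both $b$,
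$$\|\theta-\bar y\|_{V\setminus B}^2\le\|b-\bar y\|_V^2+\kappa\ell_b+Z_V,\qquad Z_V=|\hat\gamma-\gamma|+\kappa\max_{j}|\hat\ell_j-\ell_j|. \tag{7}$$
As $\Phi$ is Lipschitz, $\mathbb EZ_V=O(k^3/\sqrt{|S_3|})$.

*Total loss.* In each mixed cell, apply (5) and (7) with $b$ equal to the value of $f^*$ on that cell. Summing over all cells and using (4),
$$L(h)\le(1+\kappa)L(\bar c)+2(1+\kappa)\|f^*-\bar c\|_\Pi+(1+2\kappa)\|g-\bar y\|_B+\sum_VZ_V.$$
There are at most $2^{2^n}$ cells. Choose $n$, and then $|S_2|$ and $|S_3|$, so that the last three terms have total expectation at most $\varepsilon\delta/2$. These choices do not depend on $P$ or $c$. Finally, take $c$ with $(1+\kappa)(L(\bar c)-\mathrm{opt})\le\varepsilon/2$, and apply Markov's inequality. $\blacksquare$

### 4.2 Lower bounds

Each construction draws a uniform bit $b$ and then a distribution $P^b$ with $\mathrm{opt}\le\eta$. A $\varphi$-learner using $m=m(\varepsilon,\varepsilon)$ examples has expected loss at most $\varphi(\eta)+2\varepsilon$. We let the construction grow with $m$ fixed, and then let $\varepsilon\to0$.

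We repeatedly use one observation. Suppose that, given the sample and the test point, the target is equally likely to be at most $q$ or at least $1-q$, where $q\le1/2$. Then every prediction has expected squared error at least $(1/2-q)^2$.

**Lemma 12.** *If $\alpha_3=\infty$, every $\varphi$-learner has $\varphi(\eta)\ge1/4$ for all $\eta>0$.*

**Proof.** Take an independent set $I$ of size $n^2\ge4$ with a common out-neighbor $z\in\Delta$. Choose concepts with $c_b(z)=b$. Under $P^b$, the vertex $z$ has mass $1/n$ and label $b$. The remaining mass is uniform on $I$, with label $0$.

For $x\in I$, both $\bar y(x)$ and $\bar c_b(x)$ are within $1/n$ of $b$. Hence $\mathrm{opt}\le1/n+1/n^2$. With probability at least $1-(m+1)/n$, the sample and the test point avoid $z$, and on this event they are independent of $b$. The expected loss is therefore at least $(1-(m+1)/n)(1/2-1/n)^2$, which tends to $1/4$. $\blacksquare$

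The next construction is the main one. Say that $(G,\mathcal C)$ *contains neutral $s$-hairy cliques* if, for every $r$, the part of $G_s$ formed by $w,z_1,\dots,z_{2r}$ and their leaves is an induced subgraph of $G$ on which two concepts of $\mathcal C$ form a neutral pair. Define the reversed case in the same way.

**Lemma 13.** *If $(G,\mathcal C)$ contains reversed $s$-hairy cliques, every $\varphi$-learner has $\varphi(\eta)=\Omega(\min\{1,(s^2\eta)^{1/3}\})$. If it contains neutral $1$-hairy cliques, every $\varphi$-learner has $\varphi(\eta)=\Omega(\eta^{2/3})$.*

**Proof.** We put mass only on leaves attached to clique vertices labeled $b$. The sample will not reveal which vertices these are. The concept $c_b$ is wrong on half of the $z_i$, and the vertex $w$ dilutes or cancels these errors.

*The distributions.* Let $\beta,\gamma,\omega>0$ sum to one, with $\gamma\le1/2$ and $q:=\gamma/(s\beta)\le1/4$. Split the $z_i$ into $r$ pairs. Define $P^b$ as follows.

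- In each pair, independently, a uniformly chosen vertex gets label $0$ and the other gets label $1$. Each has mass $\beta/(2r)$.
- Each leaf of a vertex labeled $b$ has mass $\gamma/(rs)$, and its label is a fair coin. The other leaves have mass zero.
- The vertex $w$ has mass $\omega$, and its label has mean $(c_0(w)+c_1(w))/2$.

*The benchmark.* At a leaf of positive mass, $\bar c_b=b$ and $|\bar y-b|=\gamma/(2\gamma+s\beta)\le q$.

The neighborhood of a clique vertex consists of the clique, of mass at least $1/2$, and leaves of total mass at most $\gamma/r$. Over the clique, the sum of $D(v)(c_b(v)-\mathbb E[y\mid v])$ has absolute value $\tau/2$, where
$$\tau=\beta\ \text{ in the neutral case},\qquad\tau=|\beta-\omega|\ \text{ in the reversed case}.$$
So $|\bar c_b-\bar y|\le\tau+1/r$ on the clique. For every outcome of the random choices,
$$\mathrm{opt}\le L(\bar c_b)\le\frac{\gamma^3}{s^2\beta^2}+\Big(\tau+\frac1r\Big)^2. \tag{8}$$

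*The learner.* Call a pair together with its $2s$ leaves a *block*. With probability at least $1-m^2/r$, no two of the $m$ training points and the test point fall in the same block.

Consider a single example from a block, averaged over the random choice in that block. With probability $\beta/(\beta+\gamma)$ it is a uniform member of the pair, and otherwise it is a uniform leaf of the block. In both cases its label is an independent fair coin. This law does not depend on $b$, and neither does the law of an example at $w$.

Different blocks use independent choices. So, on the event above, the sample and the test point are independent of $b$. Counting only test points that are leaves, the expected loss is at least $(\gamma-m^2/r)/16$. Letting $r\to\infty$ and using (8),
$$\varphi(\eta)\ge\frac\gamma{16}\qquad\text{whenever}\qquad\eta>\frac{\gamma^3}{s^2\beta^2}+\tau^2. \tag{9}$$

*Parameters.* In the reversed case, take $\gamma=\min\{1/16,(s^2\eta/32)^{1/3}\}$ and $\beta=\omega=(1-\gamma)/2$. Then $\tau=0$, $q\le1/4$, and the threshold in (9) is at most $16\gamma^3/s^2<\eta$.

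In the neutral case, take $\gamma=\min\{1/256,(\eta/4)^{2/3}\}$ and $\beta=\gamma^{3/4}$. Then $q=\gamma^{1/4}\le1/4$, and the threshold is $2\gamma^{3/2}<\eta$. $\blacksquare$

Hairy cliques are the only remaining obstruction to a constant factor on undirected graphs.

**Lemma 14.** *Let $G$ be undirected, with $\alpha_2+\alpha_3<\infty$ and $\alpha_4=\infty$. Then $(G,\mathcal C)$ contains neutral or reversed $1$-hairy cliques.*

**Proof.** Take $c,c',w,I,(z_x)$ as in Definition 2, with $I$ finite and arbitrarily large. Delete from $I$ its at most $2\alpha_2$ vertices in $X_c\cup X_{c'}$. Every remaining $x$ satisfies $c(x)=c(z_x)\ne c(w)$ and $c'(x)=c'(z_x)$. Since $x\notin X_c$, it is neither equal nor adjacent to $w$. Each $z_x$ is adjacent to $w$ and lies in $X_c$, so it lies outside $I$.

Say that distinct $x,x'\in I$ *conflict* if $z_x$ is adjacent to $x'$ or $z_{x'}$ is adjacent to $x$. Each $z_x$ lies in $\Delta$, and so has at most $\alpha_3$ neighbors in $I$. There are thus at most $\alpha_3|I|$ conflicts. By Turán's theorem, some conflict-free subset has size at least $|I|/(2\alpha_3+1)$.

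On this subset the vertices $z_x$ are distinct. They contain no independent set larger than $\alpha_2$. By Ramsey's theorem, they contain a clique of size $2r$ once $I$ is large enough. This clique, the corresponding vertices $x$, and $w$ induce the required graph.

Away from $w$, the concepts $c$ and $c'$ are opposite constants on this graph. Since $c$ changes its value at $w$, the pair is neutral or reversed. One of the two types occurs for arbitrarily large $r$. $\blacksquare$

**Lemma 15.** *For $k\ge2$, a learner with factor $K$ for $H_k$ and the two constant concepts has $K\ge(1+(k-1)^2)/2$.*

**Proof.** In $\{0,\dots,t\}^k$, define *centers* $z_j=(j,0,\dots,0)$ for $1\le j\le t$. The $k-1$ *leaves* of $z_j$ are obtained by replacing one of its zeros by $j$. The centers form a clique. Within this configuration, a leaf is adjacent only to its own center.

Spread half of the mass uniformly over the centers, with label $b$. Spread the other half uniformly over the leaves, with label $1-b$. Then $|\bar y-b|$ equals $1/k$ on leaves and $1/(t+1)$ on centers.

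Take $r$ disjoint alphabets $\Sigma_i\subseteq\mathbb N$ of size $t+1$. Embed a copy of the configuration in each $\Sigma_i^k$, using independent uniform bijections in all coordinates and copies. No edges join different copies. Let $P^b$ be their uniform mixture. The constant concept $b$ gives
$$\mathrm{opt}\le\frac1{2k^2}+\frac1{2(t+1)^2}.$$

Averaged over the bijections, a point drawn from copy $i$ is uniform on $\Sigma_i^k$, independently of whether it is a leaf. Its label is therefore an independent fair coin, for either $b$. With probability at least $1-m^2/r$, all $m+1$ points fall in different copies. On this event, the sample and the test point are independent of the pair consisting of $b$ and the type (leaf or center) of the test point. The expected loss is at least
$$\Big(1-\frac{m^2}r\Big)\left[\frac12\Big(\frac12-\frac1k\Big)^2+\frac12\Big(\frac12-\frac1{t+1}\Big)^2\right].$$
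Letting $r,t\to\infty$ gives $K\ge(k/2-1)^2+k^2/4=(1+(k-1)^2)/2$. $\blacksquare$

**Proofs of Theorems 3–5.** A robust learner has $\varphi(0)=0$, so it yields a realizable learner. The characterization of Bressan et al. then gives $\alpha_1+\alpha_2<\infty$, and Lemma 12 gives $\alpha_3<\infty$. Theorem 6 is the converse. This proves Theorem 3 and part 3 of Theorem 4.

Part 1 of Theorem 4 is Theorem 10. Part 2 follows from Theorem 6 and Lemmas 13 and 14.

The lower bounds in Theorem 5 are Lemmas 13 and 15. The upper bound in its part 2 is proved in Appendix A. $\blacksquare$

## 5 Discussion

Theorem 4 contains a gap statement. On an undirected graph, any guarantee $\varphi(\eta)=o(\eta^{2/3})$ can be improved to a linear one. We have not determined which rates occur strictly between $\eta^{2/3}$ and $\eta^{1/3}$.

All our hard distributions have finite support. For fixed $\eta$, the proof of Lemma 13 applies to a finite hairy clique until the sample size reaches the order of $\sqrt r$.

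Several questions remain. For directed graphs we prove that $\alpha_4<\infty$ suffices for a constant factor, but we give no characterization. We also do not characterize factor one, which by Theorem 5 already fails on $H_3$. The sample size in Theorem 10 is doubly exponential, and we have not optimized it. Finally, our agnostic learners use the whole graph, whereas the realizable learner of Bressan et al. needs only an edge oracle on the sample.

## Appendix A. Missing proofs

**Proof of Lemma 7.** Let $M$ be the number of examples in $N[x]$. Given $M$, the expected squared error at $x$ is at most $1/(4M)$ if $M\ge1$, and at most $1$ if $M=0$. Both bounds are at most $1/(M+1)$. As $M$ is binomial,
$$\mathbb E\big(g(x)-\bar y(x)\big)^2\le\min\Big\{1,\frac1{mD(N[x])}\Big\}.$$
Let $W\subseteq B$ be a finite set of vertices with $D(N[x])\le\lambda$. The second inequality in (2) gives $D(W)\le2\alpha(B)\lambda$, and the bound extends to infinite $W$ by taking limits. So the vertices of $B$ at which the displayed bound exceeds $t$ have mass at most $\min\{1,2\alpha(B)/(mt)\}$. Integrating over $t\in(0,1)$ proves the lemma. $\blacksquare$

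**Proof of the upper bound in Theorem 5, part 2.** Let $B$ be the clique and $F$ the set of leaves. Put $\gamma=D(F)$, $\beta=D(B\setminus\{w\})$ and $a_b=P(x\in F,\ y\ne b)$. Define
$$\ell_b=\|\bar c_b-\bar y\|_B^2+\Phi(a_b,a_{1-b}+\beta).$$
Lemma 8, with $V=\mathcal X\setminus\{w\}$ and $k=2$, gives $\ell_b\le L(\bar c_b)$.

If $\beta>0$, every clique vertex has $\bar c_1-\bar c_0\ge\beta/D(B)$. Hence $\|\bar c_1-\bar c_0\|_B\ge\beta$, and
$$\ell_0+\ell_1\ge\frac{\beta^2}2+\frac{\gamma^3}{64(\gamma+\beta)^2}\ge\frac{\gamma^{3/2}}{256}.$$
The last step uses the first term if $\beta\ge\gamma^{3/4}$, and the second otherwise.

Since $\alpha(B)=1$, Lemma 7 lets us estimate $\bar y$, $\bar c_0$ and $\bar c_1$ to any accuracy in $\|\cdot\|_B$. A fresh sample then estimates $\ell_0,\ell_1$ within any $\xi>0$, with any desired confidence. The sample sizes do not depend on $P$.

On $B$, predict the estimate of $\bar y$. On $F$, predict the bit $\hat b$ whose estimated $\ell_b$ is smaller. If $c_{\hat b}$ is an optimal concept, the loss on $F$ is at most $\mathrm{opt}$. Otherwise,
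$$\mathrm{opt}\ge\ell_{1-\hat b}\ge\frac{\ell_0+\ell_1}2-\xi,$$
and the loss on $F$ is at most $\gamma\le64(\mathrm{opt}+\xi)^{2/3}$. Taking $\xi$ small gives a $\varphi$-learner with $\varphi(\eta)=64\eta^{2/3}$. $\blacksquare$

## Appendix B. The agnostic one-inclusion graph

We use two classical facts about a set $W\subseteq\{0,1\}^n$ of VC dimension at most $d$. Sauer's lemma gives $|W|\le\binom n{\le d}$. Haussler et al. (1994) show that $W$ spans at most $d|W|$ edges of the cube.

**Proof of Lemma 9.** Let $H^{(t)}=\{v:\operatorname{dist}(v,H)\le t\}$. If $H^{(t)}$ shatters $n$ coordinates, then
$$2^n\le\binom n{\le d}\binom n{\le t}\le4^{d+t}(5/4)^{2n}.$$
Since $(32/25)^6>4$, the VC dimension of $H^{(t)}$ is at most $6(d+t)$.

Let $W$ be any nonempty set of vertices. Split it into layers $W_t$ by distance to $H$, and choose $t$ with $|W_t|$ largest. Every edge of $W$ that meets $W_t$ lies in $W_{t-1}\cup W_t\cup W_{t+1}\subseteq H^{(t+1)}$. There are at most $18(d+t+1)|W_t|$ such edges. So some $v\in W_t$ has at most $36(d+t+1)$ neighbors in $W$.

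Start with the whole cube. Repeatedly pick such a vertex, orient its remaining edges outward, and delete it. $\blacksquare$

## Appendix C. ERM without finite VC dimension

**Proof of Proposition 11.** By Lemma 7, the expected loss on $X_c$ is at most $\rho(\alpha_2,n)$. Outside $X_c$, the prediction is exact unless $N[x]$ misses the sample $S$ and $f(x)\ne c(x)$.

Fix an integer $t$ with $\alpha_1\le t\le n$. A neighborhood of mass above $1/t$ misses $S$ with probability at most $e^{-n/t}$. It remains to bound the mass of
$$A=\{x:\ D(N[x])\le1/t,\ N[x]\cap S=\emptyset,\ f(x)\ne c(x)\}.$$

We apply double sampling (Blumer et al., 1989) to the sinks. Draw fresh points $x'_1,\dots,x'_t$, and consider the sinks of $(x_1,\dots,x_t,x'_1,\dots,x'_t)$. Among concepts that agree with $c$ on $x_1,\dots,x_t$, let $T$ be the largest number of fresh sinks on which such a concept differs from $c$. Given $S$ and $x'_i\in A$, the point $x'_i$ is a sink with probability at least $(1-1/t)^{t-1}\ge1/e$. Hence $\mathbb ET\ge(t/e)\,\mathbb ED(A)$.

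Now fix the $2t$ points, and swap each pair $(x_i,x'_i)$ independently with probability $1/2$. This does not change the set of sinks. That set is independent, so $\mathcal C$ has at most $(2et/\alpha_1)^{\alpha_1}$ patterns on it. A pattern that differs from $c$ on at least $j$ sinks has all these sinks on the fresh side with probability at most $2^{-j}$. Therefore
$$\mathbb ET\le\sum_{j\ge1}\min\big\{1,(2et/\alpha_1)^{\alpha_1}2^{-j}\big\}\le\alpha_1\log_2(2et/\alpha_1)+2.$$

The expected loss is thus at most
$$\rho(\alpha_2,n)+e^{-n/t}+\frac et\big(\alpha_1\log_2(2et/\alpha_1)+2\big).$$
Choose $t=O(\alpha_1\log(1/\varepsilon)/\varepsilon)$ so that the last term is at most $\varepsilon/3$. Then choose $n\ge t\ln(3/\varepsilon)$ with $\rho(\alpha_2,n)\le\varepsilon/3$. $\blacksquare$
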